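# Lines on the Constraint Set: The Optimal Averaging Gap of Stable Next-State Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-aligned finite maps (PAFM) generate physical fields by regressing each state of a feasible teacher sequence on the previous one. Regression returns a conditional mean, which can violate a nonlinear constraint. This *constraint averaging gap* is known to be $O(N^{-2})$ for $N$ short steps. We determine how far a better teacher can reduce it. We consider real-analytic completions on a box of free variables, and teachers that use one data sample and independent noise and satisfy the stability conditions of PAFM. Over data laws with a positive Lipschitz density relative to a fixed source, the optimal mean gap has order exactly $N^{-r}$. Here $r$ is the highest order of contact that lines have with the constraint set on a set of positive measure. With $d$ free variables, its possible values are $2,\dots,d+1$ and $\infty$. When $r=\infty$, the gap can be made zero, and exact least-squares transitions generate feasible samples without a penalty or a recovery step. This case includes the nonlinear constraints of Dynamic Stall. For symmetric positive definite Darcy discretizations that are affine in the stored permeability, $r=2$ if the linearized inverse problem is injective somewhere, and $r=\infty$ otherwise. All results concern population regression.

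## 1 Introduction

A generative model of physical fields should reproduce the data distribution, and each sample should satisfy the governing relations. Residual penalties pursue the second goal but can interfere with the first (Bastek et al., 2025; Baldan et al., 2026).

PAFM (Anonymous, 2026) addresses this conflict through its training targets. Free variables follow a bridge from noise to data, and each intermediate state is completed into a feasible field. The regression loss and the physical loss then agree on every training pair. They need not agree in the population, because one current state has many possible successors and their mean can be infeasible. PAFM calls the residual of this mean the constraint averaging gap (CAG). It bounds the gap by the squared step length, and notes that the gap vanishes for affine constraints and for unambiguous transitions.

We ask how small the gap can be when the teacher is chosen freely. The answer comes from varying the data law. As the law moves along a segment of mixtures, the optimal prediction at a fixed state moves along a straight segment in state space. If a stable sampler is to distinguish the laws within $N$ steps, these segments must have average length at least of order $1/N$. A small gap therefore requires the constraint set to nearly contain straight segments.

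This is the only obstruction. One local family of nearly contained lines is enough to build a teacher, because all ambiguous motion can take place along these lines. Unambiguous steps, which have no gap, bring each coordinate into position.

We make three contributions.

**(I)** For analytic completions on a box, we prove that stable single-sample teachers have worst-case mean gap $\Omega(N^{-r})$, where $r$ is the contact order of lines with the constraint set. The bound holds for every such bridge, source and time grid.

**(II)** We construct teachers that attain this rate for all data laws in a fixed regular class. When $r=\infty$, their gap is zero for every data law.

**(III)** We apply the result to the constraint families studied by PAFM. For Dynamic Stall with bounded data, reordering the heat bridge removes the gap with twice as many steps, at any resolution. For Darcy discretizations that are affine in the stored permeability, the quadratic bound is optimal exactly when the linearized inverse problem is injective somewhere.

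## 2 Related Work

**Residuals of averaged predictions.** Bastek et al. (2025) and Zhang et al. (2026) discuss the Jensen gap between the residual of a posterior mean and the residuals of samples. Bien et al. (2026) and Lee (2026) analyze how residual penalties bias such predictions. Hu & Kang (2026) relate the displacement of a mean from a smooth constraint to curvature and variance. The closest result is the curvature–ambiguity bound of PAFM and its short-step form (Eqs. 27 and 29 there). These works study a given corruption process or distribution. We optimize over teachers and prove a matching lower bound.

**Exact feasibility.** Affine constraints can be preserved by restricting updates to a fixed subspace (Wang & Peng, 2026). Nonlinear constraints can be enforced by correction during sampling (Utkarsh et al., 2025), or by generating free variables and then applying a physical decoder (Liang & Ling, 2026; PAFM, Appendix F). Our zero-gap teachers change only the training targets. The exact least-squares prediction of the full field is then already feasible.

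**Lines and structured paths.** The Monge–Salmon–Cayley theorem states that an analytic surface with third-order tangent lines everywhere is ruled. Landsberg (1999) proved the extension to higher dimensions that we need. Our proof of it is a Jacobian version of the swept-volume argument of Uljarević (2019), and we claim no novelty for that step. Our teachers use the trigonometric interpolant of Albergo & Vanden-Eijnden (2023). Generating coordinates or blocks in turn is also standard (Rosenblatt, 1952; Dinh et al., 2015). What is new is that contact with lines determines the optimal gap.

## 3 Method

### 3.1 Teacher sequences and stability

Let the free variables range over a box, normalized to $\Omega=[-\pi/2,\pi/2]^d$. Let $\Phi$ be a vector-valued real-analytic map on a neighborhood of $\Omega$. The completion, residual and constraint set are
$$D(z)=(z,\Phi(z)),\qquad R(z,w)=w-\Phi(z),\qquad \mathcal M=D(\Omega).$$
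Data laws $\mu$ are probability measures on the interior $\Omega^\circ$.

An $N$-step **teacher** is a Markov kernel that turns a data point $z$ into a path $Z_0,\dots,Z_N$ in $\Omega$. We require that $Z_N=z$ and that the law of $Z_0$ does not depend on $z$. The kernel may depend on $N$ and $\Phi$ in any way, but not on $\mu$.

For $z\sim\mu$, put $X_k=D(Z_k)$ and
$$m_k=\mathbb E[X_{k+1}\mid X_k],\qquad V_k=\mathbb E|X_{k+1}-m_k|^2,\qquad \Gamma_N(\mu)=\frac1N\sum_{k=0}^{N-1}\mathbb E|R(m_k)|.$$
We also regard $m_k$ as a function of the current state. The quantity $\Gamma_N$ is the mean CAG.

The conditional PAFM objective is $|x-m_k|^2+\lambda|R(x)|^2$. For $\lambda>0$, it is minimized at $m_k$ exactly when $R(m_k)=0$. Thus $\Gamma_N=0$ means that the two losses are compatible in the population.

A sequence of teachers, indexed by $N$, is **stable at $\mu$** if there are constants $L,M\ge0$, step sizes $h_k>0$ summing to one, and maps $T_k$ of the ambient space such that
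$$\operatorname{Lip}T_k\le1+Lh_k,\qquad V_k\le M^2h_k^2,\qquad \max_kh_k\to0,\qquad \sum_kb_k\to0, \tag{1}$$
where $b_k=\|T_k(X_k)-m_k\|_{L^2}$. These are the consistency conditions of PAFM. Under them, its Eq. 23 bounds the error of the rollout $\widehat X_N=T_{N-1}\circ\dots\circ T_0(X_0)$ by
$$W_2(\operatorname{Law}\widehat X_N,D_\#\mu)\le e^L\Big(\sum_kb_k+M\max_k\sqrt{h_k}\Big). \tag{2}$$
Its curvature–ambiguity bound gives $\Gamma_N=O(N^{-2})$ on a uniform grid.

### 3.2 Contact order

For $j\ge2$, define the decreasing compact sets
$$S_j=\{z\in\Omega:\ \text{some unit vector } v \text{ has } \nabla^i\Phi(z)[v,\dots,v]=0\text{ for all }2\le i<j\}.$$
So $z\in S_j$ when some line through $D(z)$ has residual $O(|t|^j)$ at distance $t$. With $|\cdot|$ denoting Lebesgue measure, the **contact order** is
$$r=\sup\{j:|S_j|>0\}.$$

**Proposition 1 (possible orders).** *The contact order belongs to $\{2,\dots,d+1\}\cup\{\infty\}$, and each of these values occurs. It is infinite exactly when some nonempty open piece of $\mathcal M$ is covered by line segments contained in $\mathcal M$.*

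With two free variables, there are three cases.

| Constraint | Geometry | $r$ | Optimal gap |
|---|---|---|---|
| $w=z_1^2+z_2^2$ | strongly convex | $2$ | $\Theta(N^{-2})$ |
| $w=e^{z_1}-e^{z_2}$ | saddle containing one line | $3$ | $\Theta(N^{-3})$ |
| $w=z_1z_2$ | saddle covered by lines | $\infty$ | $0$ |

### 3.3 The optimal gap

Let $\gamma$ be the law of $\arctan\xi$, applied coordinatewise to $\xi\sim\mathcal N(0,I_d)$. Let $\mathcal P$ consist of the laws whose density relative to $\gamma$ is Lipschitz and strictly positive on $\Omega$. For a law $\mu$, define its linear tilts by
$$\mu^s=(1+sg)\mu,\qquad g(z)=\frac{z_1-\mathbb E_\mu z_1}{\pi},\qquad 0\le s\le\tfrac12.$$
If $\mu\in\mathcal P$, then $\mu^s\in\mathcal P$.

**Theorem 2 (optimal averaging gap).**

*(a) Let $r<\infty$, let $\mu$ be absolutely continuous, and fix distinct $s_0,\dots,s_r\in[0,\frac12]$. Every sequence of teachers that is stable at $\mu$ satisfies*
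$$\liminf_{N\to\infty}N^r\max_{0\le i\le r}\Gamma_N(\mu^{s_i})\ge c>0,$$
*where $c$ depends only on $\Phi,\mu,L,M$ and the $s_i$.*

*(b) Let $r<\infty$. There is one sequence of teachers with source $\gamma$ that, for every $\mu\in\mathcal P$, is stable at $\mu$ and has $\Gamma_N(\mu)=O(N^{-r})$.*

*(c) Let $r=\infty$. For each $N\ge4d+2$ there is a teacher with source $\gamma$ and $\Gamma_N(\mu)=0$ for every data law. For $\mu\in\mathcal P$, these teachers are stable with $T_k=m_k$. The regression rollout then stays in $\mathcal M$ and has $W_2$ error $O(N^{-1/2})$.*

The implied constants depend on $\Phi$ and $\mu$. Parts (a) and (b) say that the rate $N^{-r}$ is attainable throughout $\mathcal P$, while $o(N^{-r})$ is not. By Proposition 1, if stable teachers achieve $o(N^{-d-1})$ throughout $\mathcal P$, then other stable teachers achieve zero.

Appendix A proves (a), Appendix B proves Proposition 1, and Appendix C proves (b) and (c).

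### 3.4 Couplings and step budget

Some restriction on the coupling is necessary, since a path that is a deterministic function of each current state has no gap. For convex constraints, it suffices that the source does not determine the endpoint.

**Proposition 3 (arbitrary couplings).** *Suppose that a linear combination of the components of $\Phi$ is strongly convex on $\Omega$. Consider any sequence of random paths in $\mathcal M$ that satisfies (1) and has $\mathbb E\operatorname{tr}\operatorname{Cov}(X_N\mid X_0)\ge\sigma^2$. Then $\liminf N^2\Gamma_N\ge c_\Phi e^{-2L}\sigma^2$, with $c_\Phi>0$.*

This includes minibatch couplings that leave such ambiguity, and it needs no tilting of the data law.

The teacher in Theorem 2(c) treats one coordinate at a time. The next bound shows that a nearly linear dependence on $d$ is needed when $\mathcal M$ contains only thin convex pieces.

**Proposition 4 (cost of exact feasibility).** *Suppose that convex subsets of $\mathcal M$ have dimension at most $\ell$. For each $z\in\{-1,1\}^d$, let $m^z_0,\dots,m^z_{N-1}:\mathcal M\to\mathcal M$ be maps with the following properties.*

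1. *Their consecutive compositions are $\Lambda$-Lipschitz, where $\Lambda\ge1$.*
2. *Their rollout from a source common to all $z$ has mean distance at most $\sqrt d/8$ from $D(z)$.*
3. *For all $k$ and $x$, the convex hull of $\{m_k^z(x)\}_z$ lies in $\mathcal M$.*

*Then*
$$\ell N\log\big(1+16\pi\operatorname{Lip}(D)\Lambda N\big)\ge d/8-\log2.$$

Here $m_k^z$ plays the role of the regression map for the point mass at $z$. If Bayes' rule with positive likelihoods defines the regression maps, property 3 says that every mixture of these point masses has zero gap at every state. Appendix D proves both propositions.

## 4 Results on Benchmark Constraints

### 4.1 Kolmogorov Flow

Incompressibility is linear, so $r=\infty$. As PAFM observes, every feasible teacher has zero gap in this case.

### 4.2 Dynamic Stall

At each pixel, the six fields satisfy
$$p=R_{\rm air}\rho T,\qquad \tau_w=\operatorname{sgn}(\mathbf g\cdot\mathbf t)\,\nu(T)|\mathbf g|,$$
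where $\nu>0$ is the viscosity and $\mathbf t$ is the wall tangent. On a box with $T>0$ and $\mathbf g\cdot\mathbf t\ne0$, these relations are analytic and affine in $\rho$. Hence $r=\infty$ and Theorem 2(c) applies.

There is also a direct zero-gap teacher whose length does not depend on the resolution. PAFM writes $\mathbf g=q\,\mathbf e(\eta)$ and $\tau_w=\nu(T)q$, where $\mathbf e$ is an injective parametrization of unit vectors with $\mathbf e\cdot\mathbf t>0$. We use this completion without clipping, and split its standardized variables into two blocks of equal size:
$$\alpha=(\log\rho,q),\qquad \beta=(\log T,\eta).$$
For fixed $\beta$, all six fields are affine in $(\rho,q)$. The completed states with this $\beta$ therefore form a convex feasible set $C(\beta)$.

Let $B_t(\xi,z)=(1-t)\xi+te^{-\kappa(1-t)\mathcal L}z$ be the heat bridge, on a grid $0=t_0<\dots<t_n=1$. Given data $(\alpha^\star,\beta^\star)$ and independent standard Gaussians $\xi,\xi'$, complete the states
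$$\begin{aligned}(\alpha_k,\beta_k)&=(B_{t_k}(\xi,\beta^\star),\ \xi'),&&0\le k\le n,\\ (\alpha_{n+k},\beta_{n+k})&=(B_{t_k}(\xi',\alpha^\star),\ \beta^\star),&&1\le k\le n.\end{aligned} \tag{3}$$
This teacher first generates $\beta^\star$ in the slots of $\alpha$. It then moves $\beta^\star$ to its own slots and generates $\alpha^\star$.

**Proposition 5 (zero gap for Dynamic Stall).** *For every resolution, every grid and every bounded law of $(\alpha^\star,\beta^\star)$, all $2n$ conditional means of the teacher (3) satisfy both relations almost surely.*

*Proof.* The completed state always determines $\alpha_k$. It determines $\beta_k$ whenever $q\ne0$ at every pixel. This holds almost surely for $k\notin\{n,2n\}$, because $\alpha_k$ then contains independent nondegenerate Gaussian noise.

We have $\beta_{n+1}=\alpha_n$, and $\beta_{k+1}=\beta_k$ at all other steps. So $\beta_{k+1}$ is a function of $X_k$. Given $X_k$, the next state is integrable and lies in the fixed convex set $C(\beta_{k+1})$, which therefore contains its mean. □

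### 4.3 Darcy Flow

Consider a discretization $A(K)p=f$, where $A(K)$ is affine in $K$ and is symmetric positive definite on a box of permeabilities after fixing the pressure gauge. Conforming finite elements and resistor networks have this form. Store the state as $(K,p)$, so that $\Phi(K)=A(K)^{-1}f$. The PDE residual is $A(K)R(K,p)$, which is comparable to $R$.

**Proposition 6 (Darcy dichotomy).** *If $\nabla\Phi(K)$ is injective at some $K$ in the box, then $r=2$. Otherwise $r=\infty$. If it is injective throughout the box, then Proposition 3 also applies.*

*Proof.* Differentiate $A(K+tv)p(t)=f$ at $t=0$. This gives $Ap'=-A'p$ and $Ap''=-2A'p'$. By symmetry,
$$f^\top p''=-2p^\top A'p'=2p'^\top Ap'. \tag{4}$$
Thus $p''=0$ forces $p'=0$. In turn, $p'=0$ gives $A'p=0$, so that $p(t)$ is constant.

If $\nabla\Phi$ is injective somewhere, analyticity makes it injective almost everywhere, and $|S_3|=0$. Otherwise every $K$ has a direction of constant pressure, and $r=\infty$. If $\nabla\Phi$ is injective everywhere, (4) and compactness show that $f^\top\Phi$ is strongly convex. □

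So the gap can be removed precisely when, at every permeability, some perturbation is invisible in the pressure.

## 5 Limitations and Conclusion

**Limitations.** We study exact conditional means and report no experiments. A trained network has additional approximation error. The constants in Theorem 2 are not uniform in the dimension, and the theorem assumes bounded free variables and a fixed choice of stored channels. For the short teacher (3) we prove zero gap, but not the stability conditions (1). The Darcy benchmark of PAFM stores $\log K$ and uses a different discretization, and we do not determine its contact order.

**Conclusion.** For stable single-sample teachers and analytic constraints, contact with lines determines the best possible averaging gap. The quadratic bound is optimal for strongly convex constraints. It improves to $N^{-r}$ when lines have higher contact, and to zero when they cover an open piece of the constraint set.

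## A Lower Bound for Stable Teachers

### A.1 Transport error and null sets

We first need a version of (2) that measures the map error in $L^1$.

**Lemma 7 (transport error in $W_1$).** *Let $(X_k)$ be a bounded process with conditional means $m_k$ and variances $V_k$. Suppose $\operatorname{Lip}T_k\le1+Lh_k$ and $\sum_kh_k=1$. For every $j$,*
$$W_1\big((T_{N-1}\circ\dots\circ T_j)_\#\operatorname{Law}X_j,\ \operatorname{Law}X_N\big)\le e^L\Big(\sum_k\mathbb E|T_k(X_k)-m_k|+\Big(2\sum_kV_k\Big)^{1/2}\Big).$$

*Proof.* Both sides depend only on the laws of consecutive pairs, so we may take the process to be Markov. Start the rollout at $\widehat X_j=X_j$, and put $e_k=\widehat X_k-X_k$. For $\theta>0$, write $\langle e\rangle=(|e|^2+\theta^2)^{1/2}$.

Given the past, $X_{k+1}-m_k$ is centered. Concavity of the square root gives
$$\begin{aligned}\mathbb E\langle e_{k+1}\rangle&\le\mathbb E\langle T_k(\widehat X_k)-m_k\rangle+\frac{V_k}{2\theta}\\&\le(1+Lh_k)\,\mathbb E\langle e_k\rangle+\mathbb E|T_k(X_k)-m_k|+\frac{V_k}{2\theta}.\end{aligned}$$
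Iterate from $\langle e_j\rangle=\theta$ and take the infimum over $\theta$. □

Under (1), the bound is $o(1)$ uniformly in $j$. This prevents a teacher from concentrating near exceptional lines.

**Lemma 8 (teacher states avoid null sets).** *Let $S\subset\Omega$ be compact with $|S|=0$. Let the teachers be stable at an absolutely continuous $\mu$, and let $\epsilon>0$. There is $\eta=\eta(S,\Phi,\mu,L,\epsilon)>0$ such that, for all large $N$ and all $j$,*
$$\mathbb P(\operatorname{dist}(Z_j,S)\le2\eta)\le\epsilon.$$

*Proof.* Take a maximal $\eta$-separated subset of $S$, with $n_\eta$ points. The balls of radius $\eta/2$ about these points are disjoint and lie in a neighborhood of $S$ whose volume tends to zero. Hence $n_\eta\eta^d\to0$ as $\eta\to0$. The concentric balls of radius $3\eta$ cover the $2\eta$-neighborhood of $S$.

Let $\Psi_j$ consist of the first $d$ coordinates of $T_{N-1}\circ\dots\circ T_j\circ D$. It is Lipschitz with constant $\Lambda=e^L\operatorname{Lip}D$. Let $O_j$ be the union of the balls of radius $(3\Lambda+1)\eta$ about the images under $\Psi_j$ of the chosen points. An optimal coupling and Markov's inequality give
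$$\mathbb P(\operatorname{dist}(Z_j,S)\le2\eta)\le\mu(O_j)+\eta^{-1}W_1(\operatorname{Law}\Psi_j(Z_j),\mu).$$
Since $|O_j|\le Cn_\eta\eta^d$, absolute continuity lets us fix $\eta$ so that the first term is at most $\epsilon/2$ for all $j$ and $N$. The second term tends to zero uniformly in $j$ by Lemma 7. □

### A.2 Residuals along a segment

**Lemma 9 (segment bound).** *Let $F\subset\Omega$ be compact and disjoint from $S_{r+1}$, and let $\theta>0$. There are $\kappa,\rho>0$ with the following property. If $x=(z,w)$ with $z\in F$, if $|c|\le\rho$, and if $t_0,\dots,t_r\in[0,1]$ are $\theta$-separated, then*
$$\sum_{i=0}^r|R(x+t_ic)|\ge\kappa|c|^r.$$

*Proof.* Write $c=|c|(v,v')$ with $(v,v')$ a unit vector. The Taylor coefficients of $t\mapsto R(x+tc)$ of degrees $1,\dots,r$ are
$$|c|\,(v'-\nabla\Phi(z)v),\qquad -\frac{|c|^i}{i!}\nabla^i\Phi(z)[v,\dots,v]\quad(2\le i\le r).$$
The factors multiplying the powers of $|c|$ cannot all vanish. If $v=0$, the first is $v'\neq0$. If $v\ne0$, one of the others is nonzero because $z\notin S_{r+1}$. By compactness, some coefficient has norm at least $\kappa_0|c|^r$ whenever $|c|\le1$.

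By Lagrange interpolation, the coefficients of a polynomial of degree at most $r$ are bounded by $C_{r,\theta}$ times the sum of the norms of its values at the $t_i$. The Taylor remainder is at most $C|c|^{r+1}$, and it is absorbed when $\rho$ is small. □

### A.3 Proof of Theorem 2(a)

Unmarked expectations refer to the path law $\mathbb P$ under $\mu$.

**Tilting moves predictions along a line.** The teacher kernel does not depend on the data law. The path law under $\mu^s$ is therefore $\mathbb P^s=(1+sG)\mathbb P$, where $G=g(Z_N)$ and $|G|\le1$. Define
$$a_k=\mathbb E[G\mid X_k],\qquad c_k=\mathbb E[(X_{k+1}-m_k)G\mid X_k].$$
Then $\mathbb E|c_k|^2\le V_k$. By Bayes' rule, the conditional mean under $\mathbb P^s$ is
$$m_k^s=m_k+\frac{s}{1+sa_k}\,c_k. \tag{5}$$
For $s\in[0,\frac12]$, the coefficient of $c_k$ lies in $[0,1]$ and has derivative at least $4/9$ in $s$. Its values at $s_0,\dots,s_r$ are thus separated by $\theta=\frac49\min_{i\ne j}|s_i-s_j|$.

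**The segments cannot all be short.** Take $s=\frac12$. The variances under $\mathbb P^s$ are at most $\frac32V_k$. The law of $X_k$ under $\mathbb P^s$ has density $1+sa_k$ relative to its law under $\mathbb P$, so (5) gives
$$\mathbb E^s|T_k(X_k)-m_k^s|\le\tfrac32b_k+\tfrac12\mathbb E|c_k|.$$
Apply Lemma 7 with $j=0$ under both $\mathbb P$ and $\mathbb P^s$, using the same maps $T_k$. The two rollouts have the same law, because the source does not depend on the data. Hence
$$W_1(D_\#\mu,D_\#\mu^{1/2})\le\tfrac12e^L\sum_k\mathbb E|c_k|+o(1).$$
Testing against the coordinate $z_1$ bounds the left side below by $\operatorname{Var}_\mu(z_1)/(2\pi)$. With $c_*=e^{-L}\operatorname{Var}_\mu(z_1)/\pi>0$, we obtain
$$\sum_k\mathbb E|c_k|\ge c_*-o(1). \tag{6}$$

**Exceptional states contribute little.** The compact set $S=S_{r+1}$ is null. Fix $\epsilon>0$ with $M\sqrt{2\epsilon}\le c_*/4$, and take $\eta$ from Lemma 8. Take $\kappa,\rho$ from Lemma 9 for $F=\{z\in\Omega:\operatorname{dist}(z,S)\ge\eta\}$.

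Let $\mathcal B_k$ be the event that $\mathbb E[Z_{k+1}\mid X_k]\notin F$ or $|c_k|>\rho$. For large $N$, Lemma 8 and Chebyshev's inequality give
$$\mathbb P(\mathcal B_k)\le\epsilon+V_k/\eta^2+V_k/\rho^2\le2\epsilon.$$
By Cauchy–Schwarz and (1),
$$\sum_k\mathbb E|c_k|\mathbf 1_{\mathcal B_k}\le\sqrt{2\epsilon}\sum_k\sqrt{V_k}\le c_*/4.$$
With (6), this shows that $\sum_k\mathbb E|c_k|\mathbf 1_{\mathcal B_k^c}\ge c_*/2$ for large $N$.

**Conclusion.** We have $\mathbb P^{s_i}\ge\frac12\mathbb P$. Equation (5), Lemma 9 and Jensen's inequality give
$$\sum_{i=0}^r\Gamma_N(\mu^{s_i})\ge\frac{\kappa}{2N}\sum_k\mathbb E|c_k|^r\mathbf 1_{\mathcal B_k^c}\ge\frac\kappa2\Big(\frac{c_*}{2N}\Big)^r.\qquad\square$$

## B Lines of High Contact

**Lemma 10 (local line field).** *If $|S_j|>0$, there are an open ball $U\subset\Omega^\circ$ and an analytic unit vector field $v$ on $U$ with $\nabla^i\Phi(z)[v(z),\dots,v(z)]=0$ for $2\le i<j$. If $j\ge d+2$, then $\Phi$ is affine on $(z+\mathbb Rv(z))\cap\Omega$ for every $z\in U$.*

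*Proof.* The pairs $(z,v)$ solving these equations form an analytic subset of $\Omega^\circ\times\mathbb S^{d-1}$. Every real-analytic set is a countable union of analytic submanifolds (see Bierstone & Milman, 1988). The projection to $z$ has an image of positive measure. By Sard's theorem, it is a submersion at some point of one of these submanifolds. A local section gives $v$.

Now let $j\ge d+2$ and let $\phi$ be a component of $\Phi$. Put
$$e(z,t)=\phi(z)+t\nabla\phi(z)v(z)-\phi(z+tv(z)).$$
Suppose $e$ does not vanish identically near $U\times\{0\}$. Then $e=a(z)t^q+O(t^{q+1})$ for some $q\ge j$ and some $a\not\equiv0$. Consider the map
$$(z,t)\mapsto\big(z+tv(z),\ \phi(z)+t\nabla\phi(z)v(z)\big)\in\mathbb R^{d+1}.$$
Its Jacobian has $d$ columns affine in $t$ and one column independent of $t$. The determinant is therefore a polynomial in $t$ of degree at most $d$. Composing with the volume-preserving shear $(z,w)\mapsto(z,w-\phi(z))$ shows that it equals
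$$\det\begin{pmatrix}I+t\nabla v&v\\ \nabla_ze&\partial_te\end{pmatrix}=q\,a(z)t^{q-1}+O(t^q).$$
Thus $q\le d+1$, a contradiction. So $e$ vanishes for small $t$, and analyticity extends this along each segment in $\Omega$. □

*Proof of Proposition 1.* By Lemma 10, $r\ge d+2$ implies that segments cover an open piece of $\mathcal M$. Such a covering implies $r=\infty$ by definition. Affine maps have $r=\infty$, and $|z|^2$ has $r=2$. It remains to realize $r=n+1$ for $2\le n\le d$.

On $\mathbb R^n$, let $P_0(z)=\sum_{i=2}^nz_iz_1^{i-1}$. At $z=0$ and for $v=(1,v_2,\dots,v_n)$, the equations of orders $2,\dots,n$ read $i!\,v_i=0$. This solution is nondegenerate. By the implicit function theorem, every polynomial $P$ of degree at most $2n$ close to $P_0$ has $|S_{n+1}|>0$.

Being affine on a given line imposes $2n-1$ independent linear conditions on $P$, while lines form a manifold of dimension $2n-2$. Hence almost every $P$ is affine on no line. For such a $P$ near $P_0$, Lemma 10 in dimension $n$ gives $r=n+1$.

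Finally, take $\Phi(z)=(P(z_1,\dots,z_n),\sum_{i>n}z_i^2)$. The second component forces $v_i=0$ for $i>n$ in any direction of order at least three. So $\Phi$ has the same contact order as $P$. □

## C Teachers That Attain the Bound

Constants in this section may depend on $\Phi$ and $\mu$, but not on $N$ or $k$. Superscripts denote coordinates.

### C.1 Coordinate sweeps

**Charts.** Take $U$ and $v$ from Lemma 10, with $j=r$ if $r<\infty$ and $j=d+2$ otherwise. When $d=1$, take $v=1$. Fix $z_*\in U$ and a rotation $O$ with columns $v(z_*),o_2,\dots,o_d$. Put $\sigma(u)=z_*+\sum_{i\ge2}u^io_i$. For $u$ near zero, define $\psi(u)$ as follows.

- If $r=\infty$, let $\psi(u)=\sigma(u)+u^1v(\sigma(u))$.
- If $r<\infty$, let $\psi(u)$ be the flow of $v$ for time $u^1$, started at $\sigma(u)$.

In both cases $\nabla\psi(0)=O$. Choose rotations $O_j$ with $O_je_j=e_1$, and set $\chi_j(u)=\psi(\varepsilon O_ju)$ for $j=1,\dots,d$. For a small fixed $\varepsilon$, each $\chi_j$ embeds $2\Omega$ smoothly in $U$. If $r=\infty$, then $D\circ\chi_j$ is affine in $u^j$. If $r<\infty$, then $\partial_j\chi_j=\varepsilon\,v\circ\chi_j$.

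We join the identity to $\chi_j$ in three stages. Interpolate linearly to $u\mapsto z_*+\varepsilon u$, rotate smoothly to $z_*+\varepsilon OO_ju$, and interpolate linearly to $\chi_j$. The last two maps differ by $O(\varepsilon^2)$ in $C^1$. For small $\varepsilon$, all maps along this path send $\Omega$ into $\Omega$ and are uniformly bi-Lipschitz, and the path is Lipschitz into $C^1(\Omega)$. Reversing and concatenating these paths gives paths with the same properties along
$$\mathrm{id}\to\chi_1\to\dots\to\chi_d\to\mathrm{id}.$$

**The teacher.** Let $n=\lfloor N/(2d+1)\rfloor\ge2$ and $\delta=\pi/(2n)$. The teacher keeps a point $W_k=(y_k,\zeta_k)\in\mathbb R^{2d}$ and a deterministic chart $\chi^{(k)}$. It starts at $W_0=(\xi,\tan z)$, with $\xi\sim\mathcal N(0,I_d)$ independent of $z$, and outputs
$$Z_k=\chi^{(k)}(\arctan y_k).$$
Thus $X_k$ and $y_k$ determine each other. The steps alternate between two kinds of blocks.

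- Each of the $d+1$ *carry blocks* has at least $n$ steps. It keeps $W_k$ fixed and moves the chart along one of the paths above, in equal parameter increments.
- The $j$th *sweep* has $n$ steps and uses the chart $\chi_j$. Each step applies the rotation
$$(y^j,\zeta^j)\mapsto(y^j\cos\delta+\zeta^j\sin\delta,\ -y^j\sin\delta+\zeta^j\cos\delta).$$

Write $W_{k+1}=A_kW_k$ and $W_k=Q_kW_0$. All these matrices are orthogonal. Each sweep is a quarter turn, so $y_N=\tan z$ and $Z_N=z$. Also $Z_0\sim\gamma$ independently of $z$.

### C.2 Stability of the regression maps

**Lemma 11 (near-identity regression).** *For $\mu\in\mathcal P$, this teacher has $V_k\le C/N^2$. Its regression maps have versions on $D(\chi^{(k)}(\Omega^\circ))$ for which $m_k-\mathrm{id}$ is bounded by $C/N$ and is $C/N$-Lipschitz.*

*Proof.* Let $f=d\mu/d\gamma$. The density of $W_k$ relative to the standard Gaussian is bounded, and $|X_{k+1}-X_k|\le C(1+|W_k|)/N$. This bounds $V_k$. Carry steps are deterministic, and the claim for them follows from the properties of the chart paths.

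Consider a step of sweep $j$. Put $u=\arctan y_k$ and $\Theta=D\circ\chi_j$. Abbreviate $y=y_k^j$, $\omega=\zeta_k^j$ and $y(\tau)=y\cos\tau+\omega\sin\tau$. The increment is
$$I=\Theta(u+\Delta e_j)-\Theta(u),\qquad \Delta=\arctan y(\delta)-\arctan y.$$
Let $s$ be the angle remaining in the sweep. Since $Q_k$ is orthogonal, the law of $\zeta_k$ given $u$ is the standard Gaussian reweighted by
$$F=f\big(u^1,\dots,u^{j-1},\arctan y(s),\arctan\zeta^{j+1}_k,\dots,\arctan\zeta^d_k\big).$$
So the mean increment is $\bar I(u)=\mathbb E_0[IF]/\mathbb E_0F$, where $\mathbb E_0$ integrates $\zeta_k$ against the standard Gaussian.

Let $H$ denote any bound of the form $C(1+|\omega|)^C$. For $0\le\tau\le\delta$ we have $|y|\le2(|y(\tau)|+|\omega|)$, and hence
$$1+y^2\le8(1+\omega^2)(1+y(\tau)^2).$$
Also $|y'(\tau)|\le|y|+|\omega|$. These two inequalities give
$$|\Delta|=\Big|\int_0^\delta\frac{y'(\tau)\,d\tau}{1+y(\tau)^2}\Big|\le\frac{\delta H}{1+|y|},\qquad \Big|\frac{\partial\Delta}{\partial u^j}\Big|=\Big|\frac{(1+y^2)\cos\delta}{1+y(\delta)^2}-1\Big|\le\delta H.$$
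Since $\Theta$ is smooth on $\Omega$, it follows that $|I|\le\delta H/(1+|y|)$ and $|\nabla_uI|\le\delta H$. Using $|y|\cos s\le|y(s)|+|\omega|$, we also have, almost everywhere,
$$|\nabla_uF|\le C+C\,\frac{(1+y^2)\cos s}{1+y(s)^2}\le(1+|y|)H.$$
The weight $F$ is bounded above and below by positive constants. In the quotient rule, the factors $1+|y|$ cancel, which gives $|\bar I|+|\nabla_u\bar I|\le C\delta$. The claim follows because $\Theta$ is bi-Lipschitz. □

By Kirszbraun's theorem, these regression maps extend to $(1+C/N)$-Lipschitz maps $T_k$ of the ambient space.

### C.3 Proof of Theorem 2(c)

Carry steps are deterministic and have no gap. In a sweep, $\Theta$ is affine in $u^j$. For every data law,
$$m_k=\Theta\big(u+\mathbb E[\Delta\mid u]\,e_j\big)\in\Theta(\Omega^\circ)\subset\mathcal M.$$
Hence $\Gamma_N=0$.

For $\mu\in\mathcal P$, the versions in Lemma 11 map $D(\chi^{(k)}(\Omega^\circ))$ into $D(\chi^{(k+1)}(\Omega^\circ))$. The rollout therefore stays feasible. The lemma gives (1) with $h_k=1/N$ and $b_k=0$, and (2) gives the Wasserstein bound. □

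### C.4 Proof of Theorem 2(b)

When $r<\infty$, the sweeps follow integral curves of $v$, which need not be straight. We replace each step by a straight one and then restore the endpoint. Throughout, $N$ is large.

**Straightening the steps.** For $u\in\Omega$ and small $\Delta$, Taylor's theorem gives
$$\chi_j^{-1}\big(\chi_j(u)+\varepsilon\Delta\,v(\chi_j(u))\big)=u+\Delta e_j+\Delta^2G_j(u,\Delta), \tag{7}$$
with $G_j$ smooth. Let $\vartheta$ be a smooth cutoff on $\mathbb R^{2d}$ with uniformly bounded gradient. It equals one on $|W|\le\log N$ and is supported in $|W|\le2\log N$. With $u$ and $\Delta$ the functions of $W$ defined in C.2, put
$$E_k(W)=\vartheta(W)\big(\tan(u+\Delta e_j+\Delta^2G_j)-\tan(u+\Delta e_j),\ 0\big).$$
Set $E_k=0$ for carry steps, and replace $A_k$ by $\widetilde A_k=A_k+E_k$.

On the support of $\vartheta$, we have $|\Delta|+|\nabla_W\Delta|\le C\log N/N$. The point $u+\Delta e_j$ is at distance at least $c/\log N$ from $\partial\Omega$. The first two derivatives of $\tan$ are therefore $O(\log^3N)$ between the two arguments above. Consequently,
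$$\|E_k\|_{C^1}\le\epsilon_N:=N^{-2}\log^CN.$$
Let $\widetilde Q_k=\widetilde A_{k-1}\circ\dots\circ\widetilde A_0$. Since the $A_k$ are orthogonal,
$$\|\widetilde Q_k-Q_k\|_{C^1}\le N\epsilon_N+(1+\epsilon_N)^N-1=o(1).$$

**Restoring the endpoint.** Let $J(y,\zeta)=(y,y')$, where $y'$ is the first half of $\widetilde Q_N(y,\zeta)$. The first half of $Q_N(y,\zeta)$ is $\zeta$, so $\|J-\mathrm{id}\|_{C^1}=o(1)$. By the contraction principle, $J$ is a diffeomorphism of $\mathbb R^{2d}$, and $\|J^{-1}-\mathrm{id}\|_{C^1}=o(1)$. Define
$$\widetilde W_k=(\tilde y_k,\tilde\zeta_k)=\widetilde Q_k\big(J^{-1}(\xi,\tan z)\big),\qquad Z_k=\chi^{(k)}(\arctan\tilde y_k).$$
Then $\tilde y_0=\xi$ and $\tilde y_N=\tan z$ exactly. This is a teacher with source $\gamma$, and it does not depend on $\mu$. From here on, $X_k$ and $m_k$ refer to this teacher, while $T_k$ are the maps from C.2.

Let $\mu\in\mathcal P$. We have $|\widetilde W_k|\le|W_0|+1$, so $\widetilde W_k$ has uniformly Gaussian tails. Moreover, $Q_k^{-1}\widetilde W_k$ is the image of $W_0$ under a diffeomorphism that tends to the identity in $C^1$, uniformly in $k$. The density of $W_0$ is continuous. Change of variables and Scheffé's lemma, applied along any choice $k=k(N)$, give
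$$\tau_N:=\max_k\|\operatorname{Law}\widetilde W_k-\operatorname{Law}W_k\|_{\rm TV}\to0. \tag{8}$$

**Stability.** Carry steps have $V_k=b_k=0$. In a sweep,
$$X_{k+1}-X_k=I(\widetilde W_k)+O(\epsilon_N),$$
so $V_k\le C/N^2$.

Put $K(W)=N\big(I(W)-\bar I(u)\big)$. Then $|K(W)|\le C(1+|W|)$ and $\mathbb E[K(W_k)\mid y_k]=0$. For any measurable vector field $\phi$ with $|\phi|\le1$, Cauchy–Schwarz and (8) give
$$\big|\mathbb E\,\phi(\tilde y_k)\cdot K(\widetilde W_k)\big|\le C\sqrt{\tau_N}.$$
Thus $\mathbb E[K(\widetilde W_k)\mid\tilde y_k]\to0$ in $L^1$, uniformly in $k$. Its fourth moments are bounded, so it also tends to zero in $L^2$. Hence $b_k=o(1/N)+O(\epsilon_N)$ uniformly in $k$, and (1) holds with $h_k=1/N$.

**The gap.** Only sweep steps contribute. Let $\mathcal G=\{|\widetilde W_k|\le\log N\}$ and $t=\varepsilon\Delta\mathbf 1_{\mathcal G}$, and write $v=v(Z_k)$. By (7), $Z_{k+1}=Z_k+tv$ on $\mathcal G$. In particular, $Z_k+tv\in\Omega$ always.

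The line $\lambda(s)=X_k+s\,(v,\nabla\Phi(Z_k)v)$ is determined by $X_k$. By the choice of $v$, whenever $Z_k+sv\in\Omega$,
$$|R(\lambda(s))|=|\lambda(s)-D(Z_k+sv)|\le C|s|^r.$$
It follows that $|X_{k+1}-\lambda(t)|\le C(|t|^r+\mathbf 1_{\mathcal G^c})$.

Let $\bar t=\mathbb E[t\mid X_k]$. Then $Z_k+\bar tv\in\Omega$ by convexity, and $\mathbb E[\lambda(t)\mid X_k]=\lambda(\bar t)$. The residual is Lipschitz on states whose free part lies in $\Omega$, so
$$|R(m_k)|\le|R(\lambda(\bar t))|+C|m_k-\lambda(\bar t)|\le C\,\mathbb E\big[|t|^r+\mathbf 1_{\mathcal G^c}\mid X_k\big].$$
Finally, $|t|\le C|\widetilde W_k|/N$ and $\mathbb P(\mathcal G^c)\le Ce^{-c\log^2N}$. Taking expectations gives $\Gamma_N(\mu)\le CN^{-r}$. □

## D Couplings and Step Budget

*Proof of Proposition 3.* Let $\bar Z=\mathbb E[Z_{k+1}\mid X_k]$. Strong convexity and the Lipschitz continuity of $D$ give
$$|R(m_k)|\ge c\,\mathbb E\big[|Z_{k+1}-\bar Z|^2\mid X_k\big]\ge c_\Phi\,\mathbb E\big[|X_{k+1}-D(\bar Z)|^2\mid X_k\big].$$
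The conditional mean minimizes squared error, so $\mathbb E|R(m_k)|\ge c_\Phi V_k$.

The rollout $\widehat X_N$ is a function of $X_0$. Telescoping along the path gives
$$\sigma\le\|X_N-\widehat X_N\|_{L^2}\le e^L\sum_k\big(\sqrt{V_k}+b_k\big).$$
By Cauchy–Schwarz,
$$N^2\Gamma_N\ge c_\Phi\Big(\sum_k\sqrt{V_k}\Big)^2\ge c_\Phi e^{-2L}\sigma^2-o(1).\qquad\square$$

*Proof of Proposition 4.* By greedy selection and Hoeffding's inequality, there are $n\ge e^{d/8}$ points of $\{-1,1\}^d$ with pairwise Hamming distance at least $d/4$. Their completions are $\sqrt d$-separated.

Average property 2 over these points. Some source state $x_0$ then has average rollout error at most $\sqrt d/8$. From this $x_0$, at least $n/2$ of the points have error at most $\sqrt d/4$.

Put $\epsilon=\sqrt d/(8\Lambda N)$. Each convex hull in property 3 has dimension at most $\ell$ and diameter at most $\pi\sqrt d\operatorname{Lip}D$. Fix an $\epsilon$-net inside each hull, of size at most
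$$B=(1+16\pi\operatorname{Lip}(D)\Lambda N)^\ell.$$
Run each rollout from $x_0$, rounding every prediction to the net for the current step and state. The nets do not depend on $z$, so there are at most $B^N$ possible outputs.

By property 1, rounding changes an output by at most $N\Lambda\epsilon=\sqrt d/8$. At least $n/2$ rounded outputs thus lie within $3\sqrt d/8$ of their separated targets, and are therefore distinct. Hence $B^N\ge n/2$. □
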